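# Error bounds for nonlinear semidefinite optimization that hold for every objective function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which semidefinite constraints admit Lipschitzian error bounds for every objective function, with no assumption of strict complementarity. The answer at a given feasible point is one condition on the linearized constraint. Under this condition, the dual variable has a global error bound for every objective that makes the point a KKT point. The primal-dual pair then has a two-sided local error bound near every multiplier that satisfies the second order sufficient condition. If the condition fails, there is a strongly convex quadratic objective satisfying the second order sufficient condition for which the primal and dual Hölder exponents are at most $2/3$ and $1/3$. We then determine what the condition allows. For a single matrix constraint satisfying the MFCQ condition, it holds exactly when the constraint is nondegenerate or its linearization fills a space of block arrow matrices. For several matrix constraints, it forces an arrow form on each block of the linearized feasible cone, and deciding it is co-NP-hard already for two blocks.

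**Keywords** Nonlinear semidefinite optimization · Error bound · Strict complementarity · Arrow matrix

## 1 Introduction

This paper concerns the problem

$$\begin{array}{lll}\text{minimize} & f(x), & x\in\mathbf R^n,\\ \text{subject to} & X(x)\succeq 0,\end{array}\tag{1}$$

where $X$ takes values in the space $\mathbf E=\mathbf S^{p_1}\times\cdots\times\mathbf S^{p_m}$ of block diagonal symmetric matrices. Multipliers are taken in $\mathbf E$ as well. The case $m=1$ is a single matrix constraint, and the case $p_1=\cdots=p_m=1$ is ordinary nonlinear programming.

In nonlinear programming the multiplier set is a polyhedron, so Hoffman's bound [7] applies to it whatever the objective is. Hager and Gowda [6] and Wright [14] obtain local primal-dual error bounds in that setting under second order conditions, without strict complementarity.

Yamashita [15] carries this approach over to (1) with $m=1$. His Theorem 2 is a global error bound for the dual variable under the Mangasarian–Fromovitz constraint qualification (MFCQ) and strict complementarity. Cui, Sun and Toh [5], Zhang and Zhang [16], and Mordukhovich and Sarabi [9] derive local primal-dual bounds from second order conditions together with regularity assumptions on the multiplier set. Some such assumption is needed, as an example of Bonnans and Shapiro [3, Example 4.54] shows. In general one has the Hölderian bounds of Sturm [13] for the multiplier set.

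Strict complementarity depends on the objective function and is usually not known in advance. We therefore ask: *for which constraints can it be deleted from Yamashita's theorem, so that the error bounds of nonlinear programming hold for every objective?* Nondegenerate constraints have this property. We will see that for one matrix constraint under the MFCQ condition there is exactly one further family.

Pataki [11] characterized the semidefinite systems for which strong duality holds for every objective, and our question is of the same type. The closest result known to us is due to Zheng and Ding [17]. They study the distance to the complementarity set, leaving out stationarity, and classify the subspaces that satisfy an associated spanning condition at a given multiplier [17, Theorem 3.6]. In the notation below, their condition has the form $WDW=0\Rightarrow D=0$. Ours has the weaker conclusion $WD=0$, and is imposed on every $W\in\mathcal K$. An arrow matrix occurs, at one particular multiplier, in [17, Example 3.8].

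Sections 2–4 show that our condition is necessary and sufficient for the error bounds. Section 5 contains the main results, which describe the constraints that satisfy it. Section 6 collects the conclusions. All constants in the error bounds may depend on the objective.

Throughout, $X$ is three times continuously differentiable and $x^*$ is a fixed feasible point. We use Euclidean and Frobenius norms, and $\beta$ is a positive constant whose value may change from line to line. Put $A_i=\partial X(x^*)/\partial x_i$ and

$$L(x,Z)=f(x)-\langle X(x),Z\rangle,\qquad \Lambda=\{Z\in\mathbf E\mid \nabla_xL(x^*,Z)=0,\ Z\succeq0,\ X(x^*)Z=0\}.$$

We call $f$ *admissible* if it is twice continuously differentiable and $\Lambda\neq\emptyset$. With $\Pi_+$ the projection onto the positive semidefinite cone, define

$$\delta(Z)=\max\{0,-\lambda_{\min}(Z)\},\qquad r(x,Z)=\|\nabla_xL(x,Z)\|+\|X(x)-\Pi_+(X(x)-Z)\|.$$

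After an orthogonal change of basis in each block, we partition matrices so that

$$X(x^*)=\begin{pmatrix}X_B^*&0\\0&0\end{pmatrix},\quad X_B^*\succ0,\qquad Z=\begin{pmatrix}Z_B&Z_{BN}\\Z_{BN}^T&Z_N\end{pmatrix}.$$

The parts $Z_N$ form a block diagonal space $\mathbf E_N$. Let $\mathcal A_Nh=\sum_ih_i(A_i)_N$, and define

$$\mathcal R=\operatorname{range}\mathcal A_N,\qquad \mathcal M=\ker\mathcal A_N^*=\mathcal R^\perp,\qquad \mathcal K=\{W\in\mathcal R\mid W\succeq0\}.$$

Then $\Lambda$ consists of the matrices $\operatorname{diag}(0,Z_N)$ with $Z_N\succeq0$ and $\mathcal A_N^*Z_N=\nabla f(x^*)$. The MFCQ condition says that $\mathcal K$ contains a positive definite matrix, and it implies that $\Lambda$ is bounded. Nondegeneracy says that $\mathcal M=\{0\}$.

Let $\hat H(Z)$ be the matrix with entries $2\operatorname{tr}(A_iX(x^*)^\dagger A_jZ)$. The *second order sufficient condition holds at* $Z^*\in\Lambda$ if

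$$h^T\big(\nabla_x^2L(x^*,Z^*)+\hat H(Z^*)\big)h>0\quad\text{for all }h\ne0\text{ with }\mathcal A_Nh\succeq0,\ \nabla f(x^*)^Th=0.\tag{2}$$

This refers to one multiplier. It is stronger than the condition in [15], which takes a supremum over $\Lambda$.

We say that the *off-diagonal condition* holds if

$$W\in\mathcal K,\quad D\in\mathcal M,\quad WDW=0\qquad\Longrightarrow\qquad WD=0.\tag{OD}$$

Given $W\in\mathcal K$, write $U$ for its range and $V$ for its kernel. The corresponding partition of matrices gives an orthogonal decomposition $\mathbf E_N=\mathbf E_{UU}\oplus\mathbf E_{UV}\oplus\mathbf E_{VV}$. The implication (OD) at $W$ reads $\mathcal M\cap\mathbf E_{UU}^\perp\subset\mathbf E_{UV}^\perp$. By taking orthogonal complements, it is equivalent to

$$\mathbf E_{UV}\subset\mathcal R+\mathbf E_{UU}.\tag{3}$$

In words, *$\mathcal R$ contains a matrix with zero $VV$ part and any prescribed $UV$ part*. Equivalently, every quadratic form in $\mathbf E_N$ that vanishes on $V$ differs from an element of $\mathcal R$ by a form whose kernel contains $V$. Hence (OD) is invariant under blockwise congruence.

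## 2 Lower bounds

We begin by showing how large the errors can be when (OD) fails. The construction extends the example in [3] to an arbitrary constraint.

**Theorem 1** *Assume that (OD) fails. Then there exist a strongly convex quadratic admissible $f$, a multiplier $Z^*$ satisfying (2), a constant $c>0$, and points $(x(s),Z(s))\to(x^*,Z^*)$ as $s\downarrow0$ with $Z(s)\succeq0$, such that*

$$r(x(s),Z(s))+\|X(x(s))Z(s)\|=O(s^3),$$

$$\|x(s)-x^*\|=cs^2,\qquad \operatorname{dist}(Z(s),\Lambda)\ge s/\beta .$$

*Under the MFCQ condition, $f$ can be chosen so that (2) holds at every multiplier.*

**Proof.** There are $W=\mathcal A_Nw\in\mathcal K$ and $D\in\mathcal M$ with $D_{UU}=0$ and $D_{UV}\ne0$. In the partition by $U$ and $V$, put

$$Z_N^*=\operatorname{diag}(0,I),\qquad F=\operatorname{diag}(D_{UV}D_{UV}^T,0),\qquad g=\mathcal A_N^*F,$$

and let $Z^*=\operatorname{diag}(0,Z_N^*)$. Since $w^Tg=\langle W,F\rangle>0$, the matrix

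$$Q=\frac{gg^T}{w^Tg}+I-\frac{ww^T}{\|w\|^2}$$

is positive definite, and $Qw=g$. For $\varepsilon>0$, let $f$ be a quadratic function with

$$\nabla f(x^*)=\mathcal A_N^*Z_N^*,\qquad \nabla_x^2L(x^*,Z^*)+\hat H(Z^*)=Q/\varepsilon .$$

Then $Z^*\in\Lambda$ satisfies (2), and $\Lambda$ does not depend on $\varepsilon$. Fix $\varepsilon$ so small that $f$ is strongly convex and, if $\Lambda$ is bounded, (2) holds on all of $\Lambda$.

For small $s>0$, put $R=-sD_{UV}(I+sD_{VV})^{-1}$ and

$$Z_N(s)=\begin{pmatrix}-R\\I\end{pmatrix}(I+sD_{VV})\begin{pmatrix}-R^T&I\end{pmatrix},\qquad W(s)=\begin{pmatrix}I\\R^T\end{pmatrix}W_{UU}\begin{pmatrix}I&R\end{pmatrix}.$$

Both matrices are positive semidefinite, and $W(s)Z_N(s)=0$. Moreover,

$$Z_N(s)=Z_N^*+sD+s^2F+O(s^3),\qquad W(s)=W+O(s).$$

Let $H=\sum_iw_iA_i$ and $J=-\varepsilon s^2(X_B^*)^{-1}H_{BN}$. In the partition by $B$ and $N$, define

$$x(s)=x^*+\varepsilon s^2w,\qquad Z(s)=\begin{pmatrix}J\\I\end{pmatrix}Z_N(s)\begin{pmatrix}J^T&I\end{pmatrix},$$

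$$Y(s)=\begin{pmatrix}I\\-J^T\end{pmatrix}(X_B^*+\varepsilon s^2H_B)\begin{pmatrix}I&-J\end{pmatrix}+\begin{pmatrix}0&0\\0&\varepsilon s^2W(s)\end{pmatrix}.$$

Then $Y(s),Z(s)\succeq0$, $Y(s)Z(s)=0$ and $X(x(s))=Y(s)+O(s^3)$. Since $\Pi_+(Y(s)-Z(s))=Y(s)$ and $\Pi_+$ is nonexpansive, the second term of $r$ is $O(s^3)$. So is $\|X(x(s))Z(s)\|$.

We have $Z_B(s)=O(s^4)$, $Z_{BN}(s)=JZ_N^*+O(s^3)$ and $\mathcal A_N^*D=0$. Therefore

$$\nabla_xL(x^*,Z(s))=-s^2g+\varepsilon s^2\hat H(Z^*)w+O(s^3),$$

and Taylor's formula gives

$$\nabla_xL(x(s),Z(s))=-s^2g+\varepsilon s^2\big(\nabla_x^2L(x^*,Z^*)+\hat H(Z^*)\big)w+O(s^3)=O(s^3).$$

Finally, every $Z\in\Lambda$ satisfies $\langle W,Z_N\rangle=\langle W,Z_N^*\rangle=0$, so $(Z_N)_{UV}=0$. Hence $\operatorname{dist}(Z(s),\Lambda)\ge s\|D_{UV}\|$. □

## 3 Global error bound for the dual variable

Under (OD), one step of facial reduction [4] suffices and causes no loss in the exponent. The proof combines this observation with the usual convex combination with a Slater point; see Robinson [12], and [2] for the related notion of linear regularity. We first record a consequence of (3).

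**Lemma 1** *Assume (OD), and let $W\in\mathcal K$. If $A\in\mathcal R$ and $A_{VV}\succeq0$, then there is $W'\in\mathcal K$ with $W'_{UU}\succ0$, $W'_{UV}=0$ and $W'_{VV}=A_{VV}$.*

**Proof.** By (3) we can remove the $UV$ part of $A$ without changing $A_{VV}$ or leaving $\mathcal R$. Then add a large multiple of $W$. □

**Lemma 2** *Assume (OD). Let $Z^0\in\mathbf E_N$ be positive semidefinite, and put $\Lambda_N=\{Z\in Z^0+\mathcal M\mid Z\succeq0\}$. There is $\gamma>0$ such that*

$$\operatorname{dist}(Z,\Lambda_N)\le\gamma\big(\operatorname{dist}(Z,Z^0+\mathcal M)+\delta(Z)\big)\quad\text{for all }Z\in\mathbf E_N .$$

**Proof.** Choose $W\in\mathcal K$ of largest rank subject to $\langle W,Z^0\rangle=0$. Then $Z^0\in\mathbf E_{VV}$. Put $\mathcal M'=\mathcal M\cap\mathbf E_{VV}$.

We claim that some $\bar Z\in Z^0+\mathcal M'$ is positive definite on $V$. Otherwise, separation in $\mathbf E_{VV}$ gives a nonzero $Y\succeq0$ in $\mathbf E_{VV}$ that is orthogonal to $\mathcal M'$ and to $Z^0$. Since $(\mathcal M')^\perp=\mathcal R+\mathbf E_{UU}+\mathbf E_{UV}$, this $Y$ is the $VV$ part of an element of $\mathcal R$. Lemma 1 then contradicts the choice of $W$. Thus $\bar Z$ exists, and $\bar Z_{VV}\succeq\varepsilon I$ for some $\varepsilon>0$.

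As $\delta$ is Lipschitz continuous, it suffices to treat $Z\in Z^0+\mathcal M$. Write $\delta=\delta(Z)$. From $\langle W,Z\rangle=0$ and $Z+\delta I\succeq0$ we get $\|Z_{UU}\|\le\beta\delta$. By (OD), the linear map $D\mapsto D_{UU}$ on $\mathcal M$ has kernel $\mathcal M'$. Hence there is $Z'\in Z^0+\mathcal M'$ with $\|Z-Z'\|\le\beta\delta$. In particular, $\delta(Z')\le\beta\delta$.

Let $R\in\mathcal M$ be any positive semidefinite matrix. It lies in $\mathbf E_{VV}$ because $\langle W,R\rangle=0$. For $t=\delta(Z')/(\varepsilon+\delta(Z'))$ we have $(1-t)Z'+t(\bar Z+R)\in\Lambda_N$. Consequently

$$\operatorname{dist}(Z,\Lambda_N)\le\beta\delta+\beta\min\{1,\delta\}\,\|Z-\bar Z-R\|,\tag{4}$$

with $\beta$ independent of $R$.

When $Z^0=0$, inequality (4) with $R=0$ proves the lemma for $\|Z\|\le1$, and hence for all $Z$ by homogeneity. For general $Z^0$, apply this case to $Z-\bar Z\in\mathcal M$. It gives a positive semidefinite $R\in\mathcal M$ with $\|Z-\bar Z-R\|\le\beta(1+\delta)$. Substitution in (4) completes the proof. □

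The next estimate is that of [15, Theorem 2], with (OD) replacing both the MFCQ condition and strict complementarity.

**Theorem 2** *Assume (OD), and let $f$ be admissible. There is $\gamma>0$ such that, for all $x$ near $x^*$ and all $Z\in\mathbf E$,*

$$\operatorname{dist}(Z,\Lambda)\le\gamma\big(\|\nabla_xL(x,Z)\|+\|X(x)Z\|+(1+\|Z\|)\|x-x^*\|+\delta(Z)\big).\tag{5}$$

**Proof.** Replacing $x$ by $x^*$ changes the first two terms on the right by at most $\beta(1+\|Z\|)\|x-x^*\|$. So we may take $x=x^*$. Then $\|Z_B\|+\|Z_{BN}\|\le\beta\|X(x^*)Z\|$, and therefore

$$\|\nabla f(x^*)-\mathcal A_N^*Z_N\|\le\|\nabla_xL(x^*,Z)\|+\beta\|X(x^*)Z\|.$$

Also $\delta(Z_N)\le\delta(Z)$. Apply Lemma 2 to $Z_N$, with $Z^0$ the $N$ part of any multiplier. □

## 4 Local error bound for the primal variable

The passage from a dual error bound to a primal one under (2) is known in several forms [5, 9, 16]. We include a short proof for completeness.

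**Theorem 3** *Assume (OD). Let $f$ be admissible, and let (2) hold at $Z^*\in\Lambda$. There is $\gamma>0$ such that, for all $(x,Z)$ near $(x^*,Z^*)$,*

$$\gamma^{-1}r(x,Z)\le\|x-x^*\|+\operatorname{dist}(Z,\Lambda)\le\gamma\,r(x,Z).\tag{6}$$

**Proof.** The first inequality holds because $r$ is locally Lipschitz continuous and vanishes on $\{x^*\}\times\Lambda$.

Put $Y=\Pi_+(X(x)-Z)$ and $Z'=\Pi_+(Z-X(x))$. Then $YZ'=0$, and $X(x)-Y=Z-Z'$ has norm at most $r=r(x,Z)$. Theorem 2 gives

$$\operatorname{dist}(Z',\Lambda)\le\beta(r+\|x-x^*\|).$$

It remains to show that $\|x-x^*\|\le\beta r$.

If this is false, there are $(x_k,Z_k)\to(x^*,Z^*)$ with $r_k=o(t_k)$, where $t_k=\|x_k-x^*\|>0$. Let $\hat Z_k$ be the projection of $Z_k'$ onto $\Lambda$. Along a subsequence,

$$(x_k-x^*)/t_k\to h\ne0,\qquad (Z_k'-\hat Z_k)/t_k\to G,\qquad (Y_k-X(x^*))/t_k\to H=\sum_ih_iA_i .$$

The relations $\nabla_xL(x_k,Z_k')=o(t_k)$, $Y_kZ_k'=0$ and $X(x^*)\hat Z_k=0$ yield

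$$h^T\nabla_x^2L(x^*,Z^*)h=\langle H,G\rangle,\qquad X(x^*)G+HZ^*=0 .$$

The second equation says that

$$G_B=0,\qquad G_{BN}=-(X_B^*)^{-1}H_{BN}Z_N^*,\qquad H_NZ_N^*=0 .$$

Let $S_k\succeq0$ be the Schur complement of the $B$ part of $Y_k$. Then $S_k/t_k\to H_N$, so $H_N\succeq0$. Since $\nabla f(x^*)^Th=\langle H_N,Z_N^*\rangle=0$, the vector $h$ is one of those in (2).

From $Y_kZ_k'=0$ we get $S_k(Z_k')_N=0$. Hence $\langle S_k,(Z_k'-\hat Z_k)_N\rangle\le0$, and in the limit $\langle H_N,G_N\rangle\le0$. It follows that

$$\langle H,G\rangle\le2\operatorname{tr}(H_{BN}^TG_{BN})=-h^T\hat H(Z^*)h,$$

which contradicts (2). □

## 5 Constraints that satisfy the off-diagonal condition

In this section $\mathcal R$ may be any subspace of a block diagonal space. We write $W^j$ for the $j$th block of $W$, and $q_j$ for its order. Blocks of order zero are allowed. Put

$$\mathcal K^j=\{W^j\mid W\in\mathcal K\}.$$

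To each $W\in\mathcal K$ we attach two subspaces,

$$\mathcal R_W=\mathcal R\cap\mathbf E_{UU},\qquad \mathcal R/W=\{A_{VV}\mid A\in\mathcal R\}.$$

They are regarded as spaces of block diagonal matrices on $U$ and on $V$, respectively. Under (OD), Lemma 1 shows that the positive semidefinite elements of $\mathcal R/W$ are exactly the $VV$ parts of the elements of $\mathcal K$.

**Lemma 3** *Assume (OD). Then every cone $\mathcal K^i$ is closed. For each $W\in\mathcal K$, both $\mathcal R_W$ and $\mathcal R/W$ satisfy (OD), and*

$$\dim\mathcal R=\dim\mathcal R_W+\dim(\mathcal R/W)+\sum_jk_j(q_j-k_j),\qquad k_j=\operatorname{rank}W^j.\tag{7}$$

**Proof.** Take $W\in\mathcal K$ of largest rank subject to $W^i=0$. Then $\mathcal K^i$ is the image of the positive semidefinite cone of $\mathcal R/W$ under $Y\mapsto Y^i$. By Lemma 1 and maximality, this map vanishes on that cone only at zero. Hence the image is closed.

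Now let $W\in\mathcal K$ be arbitrary. Suppose that $W'\in\mathcal R_W$ is positive semidefinite with range $U'$. Apply (3) at $W'$, prescribing any off-diagonal part between $U'$ and $U\ominus U'$, and zero between $U'$ and $V$. The resulting matrix lies in $\mathcal R_W$. This proves (3) for $\mathcal R_W$.

If $Y\in\mathcal R/W$ is positive semidefinite, Lemma 1 gives $W'\in\mathcal K$ with range $U\oplus\operatorname{range}Y$. Applying (3) at $W'$ and taking $VV$ parts proves (3) for $\mathcal R/W$.

Finally, by (3), the map $A\mapsto A_{UV}$ sends $\{A\in\mathcal R\mid A_{VV}=0\}$ onto $\mathbf E_{UV}$, and its kernel is $\mathcal R_W$. This gives (7). □

The next lemma is the main step. Its last argument compares a sphere with a projective space, an obstruction that Barvinok [1] used to bound the ranks of solutions of semidefinite systems.

**Lemma 4** *Assume (OD). If $\mathcal K^i$ contains two nonzero matrices with different ranges, then it contains a matrix of rank one.*

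**Proof.** Take a counterexample for which $\sum_jq_j$ is smallest, and write $q=q_i$. Minimality and Lemma 3 have three consequences.

1. The cone $\mathcal K$ contains a positive definite matrix $P$. Otherwise we could pass to $\mathcal R_W$, with $W$ of largest rank.
2. Every nonzero $W\in\mathcal K$ has $W^i\ne0$. Otherwise we could pass to $\mathcal R/W$, which has the same cone $\mathcal K^i$.
3. If $W\in\mathcal K$ is singular, then the $i$th blocks of all nonzero positive semidefinite elements of $\mathcal R_W$ have the same range. Indeed, the lemma holds for $\mathcal R_W$, and none of these blocks has rank one.

The set $\mathcal B=\{W\in\mathcal K\mid\operatorname{tr}W=1\}$ is compact and convex, of dimension $\dim\mathcal R-1$. Its relative boundary $\partial\mathcal B$ consists of its singular elements. Put

$$\Sigma=\{W\in\mathcal B\mid W^i\text{ is singular}\}.$$

This set is compact, and it is nonempty by hypothesis. For $W\in\Sigma$ we have $2\le\operatorname{rank}W^i\le q-1$. In particular, $q\ge3$.

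We will use the following observation twice. In a matrix space of dimension at least two, a positive definite element is a convex combination of two singular positive semidefinite elements of the same trace. To see this, move in both directions along a nonzero traceless element.

*Step 1: $\dim(\mathcal R/W)=1$ for $W\in\Sigma$.* The space $\mathcal R/W$ contains $P_{VV}\succ0$. If its dimension were larger than one, it would contain a singular $Y\succeq0$ with $Y^i\ne0$. The matrix $W'$ given by Lemma 1 would then be singular, with $W\in\mathcal R_{W'}$ and $\operatorname{range}W^i\ne\operatorname{range}(W')^i$. This contradicts property 3.

*Step 2: $\dim\mathcal R_W=1$ for $W\in\Sigma$.* Otherwise there is $W'\in\mathcal B$ whose range is a proper subspace of $U$, and so $W'\in\Sigma$. The image of $W$ in $\mathcal R/W'$ is nonzero and singular, while that of $P$ is positive definite. This contradicts Step 1.

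*Step 3: $\dim\mathcal R=q+1$.* Fix $W\in\Sigma$. By (3), choose $A\in\mathcal R$ with $A_{VV}=0$, such that $A_{UV}$ has rank one in block $i$ and vanishes in the other blocks. For small $t>0$, the $i$th block of $W+tA$ has exactly one negative eigenvalue, as its Schur complement shows. The other blocks are positive semidefinite.

By Sylvester's law of inertia, there is $s>0$ for which the $i$th block of $W+tA+sP$ is positive semidefinite of rank $q-1$. Its other blocks are positive definite. A multiple of this matrix belongs to $\Sigma$. Steps 1 and 2 and formula (7) now give $\dim\mathcal R=2+(q-1)$.

*Step 4: $\Sigma=\partial\mathcal B$.* For every $W\in\Sigma$, formula (7) now reads

$$\sum_jk_j(q_j-k_j)=q-1 .$$

Since $2\le k_i\le q-1$, it follows that $k_i=q-1$ and that every other block of $W$ is zero or positive definite.

Let $u$ span $\ker W^i$. Since $\mathcal R/W$ is spanned by $P_{VV}$, every $A\in\mathcal R$ satisfies

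$$A^j=\frac{u^TA^iu}{u^TP^iu}\,P^j\qquad\text{whenever }W^j=0 .$$

Thus any $A\in\mathcal R$ close to $W$ with $A^i\succ0$ is positive definite. This shows that $\Sigma$ is open in $\partial\mathcal B$. By Step 3, $\partial\mathcal B$ is a sphere of dimension $q-1$, so it is connected. Hence $\Sigma=\partial\mathcal B$.

*Step 5.* The map $W\mapsto\ker W^i$ from $\partial\mathcal B$ to the projective space $\mathbf{RP}^{q-1}$ is continuous, because the rank of $W^i$ is constant. It is also injective. Indeed, if $W$ and $W'$ have the same image, then $W''=(W+W')/2\in\Sigma$, and both $W$ and $W'$ lie in the one-dimensional space $\mathcal R_{W''}$.

By invariance of domain, the image of the map is open. It is also compact, so the map is a homeomorphism of the $(q-1)$-sphere onto $\mathbf{RP}^{q-1}$. For $q\ge3$ the sphere is simply connected and the projective space is not. This is a contradiction. □

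A matrix of rank one in $\mathcal K^i$ frees a whole row and column from all the other constraints. We write $A|_S$ for the restriction of the quadratic form $A$ to a subspace $S$.

**Lemma 5** *Assume (OD). Let $W\in\mathcal K$ have $W^i=ee^T$ with $\|e\|=1$, and put $\Gamma=\{A|_{e^\perp}\mid A\in\mathcal K^i\}$. Then*

$$\mathcal K^i=\{A\succeq0\mid A|_{e^\perp}\in\Gamma\}.$$

**Proof.** The cone $\Gamma$ is the $i$th block cone of $\mathcal R/W$, so it is closed by Lemma 3. For $Y\in\Gamma$ and $z\in e^\perp$, define, in the partition by $e$ and $e^\perp$,

$$M(Y,z)=\begin{pmatrix}z^TYz&z^TY\\Yz&Y\end{pmatrix}.$$

Every $A\succeq0$ with $A|_{e^\perp}=Y$ equals $M(Y,z)+see^T$ for some $z$ and some $s\ge0$. The matrix $M(Y,z)$ is linear in $Y$, and $\Gamma$ is generated by its extreme rays. It therefore suffices to fix $Y\neq0$ on an extreme ray, put $S=\operatorname{range}Y$, and show that the closed set

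$$\Omega=\{z\in S\mid M(Y,z)\in\mathcal K^i\}$$

is nonempty and open in $S$.

Choose $W'\in\mathcal K$ with $(W')^i|_{e^\perp}=Y$, and a nonzero $h\in S$. By (3) at $W$, there is $A\in\mathcal R$ with $A^i=eh^T+he^T+\alpha ee^T$ for some $\alpha$, and with $\operatorname{range}A^j\subset\operatorname{range}W^j$ for $j\ne i$. After adding a multiple of $W$, we may assume that $A^j\succeq0$ for $j\ne i$.

The off-diagonal column of $(W'+tA)^i$ lies in $S$. The Schur complement of $Y$ in this matrix, formed with $Y^\dagger$, is quadratic in $t$ with negative leading coefficient. For large $t$, adding a positive multiple of $W$ makes this Schur complement zero. We obtain an element of $\mathcal K$ whose $i$th block is $M(Y,z)$ for some $z\in S$. Thus $\Omega\ne\emptyset$.

Next let $z\in\Omega$. Apply to block $i$ the congruence induced by the linear map that sends $e$ to $e-z$ and fixes $e^\perp$. It preserves (OD), the matrix $ee^T$ and the cone $\Gamma$, and it sends $M(Y,z')$ to $M(Y,z'-z)$. So we may assume that $z=0$.

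Take $W'\in\mathcal K$ with $(W')^i=\operatorname{diag}(0,Y)$. By (3) at $W'$, there is a linear map $h\mapsto A(h)$ from $S$ to $\mathcal R$ such that

$$A(h)^i=eh^T+he^T+\phi(h),\qquad \operatorname{range}\phi(h)\subset S,$$

and $\operatorname{range}A(h)^j\subset\operatorname{range}(W')^j$ for $j\ne i$. For small $h$, the matrix $Y_h=Y+\phi(h)$ is positive definite on $S$. Hence

$$W'+A(h)+(h^TY_h^\dagger h)W\in\mathcal K,$$

and the $i$th block of this matrix is $M(Y_h,Y_h^\dagger h)$.

In particular, $Y\pm\phi(h)\in\Gamma$ for small $h$. Since $Y$ is extreme, $\phi(h)=\ell(h)Y$ for a linear function $\ell$. It follows that $Y^\dagger h/(1+\ell(h))\in\Omega$ for all small $h\in S$. By the inverse function theorem, these points cover a neighborhood of zero in $S$. □

**Theorem 4** *Assume (OD). For each block $i$ there are a subspace $S_i\subset\mathbf R^{q_i}$ and a closed convex cone $\Gamma_i$ of positive semidefinite forms on $S_i$, whose nonzero elements all have the same range, such that*

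$$\mathcal K^i=\{A\succeq0\mid A|_{S_i}\in\Gamma_i\}.\tag{8}$$

*Under the MFCQ condition, the nonzero elements of $\Gamma_i$ are positive definite.*

**Proof.** We use induction on $q_i$. If all nonzero elements of $\mathcal K^i$ have the same range, take $S_i=\mathbf R^{q_i}$ and $\Gamma_i=\mathcal K^i$.

Otherwise Lemma 4 gives $W\in\mathcal K$ with $W^i=ee^T$ and $\|e\|=1$. The space $\mathcal R/W$ satisfies (OD), and its $i$th block acts on $e^\perp$. Apply the induction hypothesis to it, and then use Lemma 5.

Under the MFCQ condition, $\mathcal K^i$ contains a positive definite matrix. Its restriction to $S_i$ belongs to $\Gamma_i$, which gives the last assertion. □

For one matrix constraint we obtain a complete classification. Let $S$ be the sum of the ranges of all matrices in $\mathcal M$, and let $\mathbf S(S)$ be the space of symmetric matrices with range in $S$.

**Theorem 5** *Let $m=1$. Then (OD) holds if and only if there is a matrix $P\succeq0$, possibly zero, such that*

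$$\mathcal K\cap\mathbf S(S)=\mathbf R_+P,\qquad\text{and}\qquad PDP=0\Rightarrow PD=0\ \text{ for all }D\in\mathcal M.\tag{9}$$

*If the MFCQ condition holds, the following statements are equivalent.*

(i) *Condition (OD) holds.*

(ii) *Either $\mathcal M=\{0\}$, or $\dim\mathcal M=v(v+1)/2-1$ with $v=\dim S$.*

(iii) *Either $x^*$ is nondegenerate, or, after a congruence, $\mathcal R$ is the space of all symmetric matrices*

$$\begin{pmatrix}A&B\\B^T&tI_v\end{pmatrix},\qquad A,\ B,\ t\ \text{ arbitrary},\tag{10}$$

*for some $v$ with $2\le v\le q_1$.*

**Proof.** Assume (OD), and take $S_1$ and $\Gamma_1$ from Theorem 4. For $e\perp S_1$ we have $ee^T\in\mathcal K$. Every $D\in\mathcal M$ therefore satisfies $e^TDe=0$, and so $De=0$ by (OD). Hence $S\subset S_1$.

By (8), the nonzero elements of $\mathcal K\cap\mathbf S(S)$ have a common range. If two of them, $P$ and $P'$, were linearly independent, then $P-tP'$ would be nonzero and positive semidefinite with a smaller range for a suitable $t>0$. So this cone is generated by one matrix $P$. The implication in (9) is (OD) at $P$.

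Conversely, assume (9), and let $\Pi$ be the orthogonal projector onto $S$. Every $D\in\mathcal M$ satisfies $D=\Pi D\Pi$. Hence a matrix $A$ belongs to $\mathcal R$ if and only if $\Pi A\Pi$ does. For $W\in\mathcal K$, it follows that $\Pi W\Pi=tP$ with $t\ge0$, and so

$$\Pi(\operatorname{range}W)=\operatorname{range}(tP).$$

If $D\in\mathcal M$ and $WDW=0$, then the bilinear form $D$ vanishes on this subspace. By (9), the matrix $D$ annihilates the subspace. Hence $DW=D\Pi W=0$, which proves (OD).

Now assume the MFCQ condition and $\mathcal M\ne\{0\}$. The space $\mathcal R\cap\mathbf S(S)$ contains a matrix that is positive definite on $S$, so it is spanned by its positive semidefinite elements. Therefore (9) holds exactly when this space has dimension one. In that case its generator $P$ is positive definite on $S$, and the implication in (9) is automatic.

Since $\mathcal R\cap\mathbf S(S)$ is the orthogonal complement of $\mathcal M$ in $\mathbf S(S)$, this proves the equivalence of (i) and (ii). It also gives $\mathcal R=\{A\mid\Pi A\Pi\in\mathbf RP\}$, which a congruence brings to the form (10). Conversely, for the space (10), $\mathcal M$ consists of the traceless matrices on the last $v$ coordinates, so (ii) holds. □

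**Remark.** Condition (ii) requires only rank computations. It shows that, for $m=1$ and under the MFCQ condition, (OD) fails unless the number $\dim\mathcal M$ of linear dependencies is one of $0,2,5,9,14,\dots$. □

**Remark.** Consider the following two descriptions of second-order cones at $x^*=0$, with $y\in\mathbf R^v$ and $v\ge2$:

$$\begin{pmatrix}s&y^T\\y&tI_v\end{pmatrix}\succeq0,\qquad\qquad\begin{pmatrix}t&y^T\\y&tI_v\end{pmatrix}\succeq0 .$$

The first satisfies (OD). For example, take $f(x)=t+\|x\|^2$ with $x=(s,y,t)$. The multipliers are the matrices $\operatorname{diag}(0,Y)$ with $Y\succeq0$ and $\operatorname{tr}Y=1$. They are not unique and none is strictly complementary, yet (5) and (6) hold.

The second description has $\dim\mathcal R=q_1$. The spaces in Theorem 5(iii) have dimension one or at least $q_1+1$, so Theorem 1 applies to it. □

For several blocks, (OD) also depends on how the blocks are linked. In the following example every $\mathcal K^j$ is the full positive semidefinite cone, so the form (8) is not sufficient for (OD) when $m\geq2$.

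**Proposition 1** *Let the variable be a symmetric matrix $A$, let the constraints be $A[I_j]\succeq0$ for principal submatrices with index sets $I_1,\dots,I_m$, and let $x^*=0$. Then (OD) holds if and only if the bipartite graph joining each index $a$ to the labels $j$ with $a\in I_j$ has no cycle.*

**Proof.** The space $\mathcal M$ consists of the tuples $(D^j)$ whose sum is zero after padding with zeros.

Suppose that $a_1,j_1,a_2,\dots,a_l,j_l$ is a cycle, and put $a_{l+1}=a_1$. Let $A$ be the all-ones matrix. Put $D^{j_k}=e_{a_k}e_{a_k}^T-e_{a_{k+1}}e_{a_{k+1}}^T$, and let the other blocks of $D$ be zero. Then $D\in\mathcal M$ and $WDW=0$, but $WD\ne0$.

Suppose that there is no cycle. Two index sets then share at most one index, so every $D\in\mathcal M$ is diagonal. Let $W=(A[I_j])_j\in\mathcal K$ satisfy $WDW=0$. Mark the edge $(a,j)$ if $D^j_{aa}\ne0$ and $A_{aa}\ne0$.

No index $a$ meets exactly one marked edge, because $\sum_jD^j_{aa}=0$. No label $j$ meets exactly one, because $\sum_aD^j_{aa}w_aw_a^T=0$, where $w_a$ is column $a$ of $W^j$, and $w_a\ne0$ exactly when $A_{aa}\ne0$. In a forest this is possible only if no edge is marked. Hence $WD=0$. □

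## 6 Error bounds for every objective function

We now combine the results of the preceding sections.

**Theorem 6** *The following statements about the constraint $X(x)\succeq0$ at $x^*$ are equivalent.*

(a) *Condition (OD) holds.*

(b) *The global dual bound (5) holds for every admissible $f$.*

(c) *The two-sided bound (6) holds for every admissible $f$, near every multiplier $Z^*$ that satisfies (2).*

(d) *For every strongly convex quadratic admissible $f$ and every $Z^*$ satisfying (2), there are $\gamma>0$ and $\theta>2/3$ such that $\|x-x^*\|\le\gamma\,r(x,Z)^\theta$ near $(x^*,Z^*)$.*

(e) *For every such $f$ and $Z^*$, there are $\gamma>0$ and $\theta>1/3$ such that $\operatorname{dist}(Z,\Lambda)\le\gamma\,r(x,Z)^\theta$ near $(x^*,Z^*)$.*

*These statements imply (8) for every block. If $m=1$, they are equivalent to (9). If $m=1$ and the MFCQ condition holds, they are equivalent to the statement that $x^*$ is nondegenerate or $\mathcal R$ is congruent to a space of the form (10).*

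**Proof.** Theorems 2 and 3 show that (a) implies (b) and (c). Statement (c) implies (d) and (e) with $\theta=1$.

If (a) fails, the curve in Theorem 1 contradicts (d) and (e). It also contradicts (b), since along it the right side of (5) is $O(s^2)$. The remaining assertions follow from Theorems 4 and 5. □

Unless $\mathrm P=\mathrm{NP}$, the rank test of Theorem 5 has no polynomial-time counterpart for two blocks. The proof uses the biquadratic form associated with a graph, as in Ling, Nie, Qi and Ye [8].

**Theorem 7** *Deciding the equivalent statements of Theorem 6 is co-NP-hard, even when $m=2$, $X$ is linear with rational coefficients, $x^*=0$, and the MFCQ condition holds.*

**Proof.** Let $G$ be the adjacency matrix of a graph on $q\ge2$ vertices with clique number $\omega$. Given an integer $k\ge2$, put $\tau=1-1/k$. For $A\in\mathbf S^q$ define

$$X(A)=\operatorname{diag}(A,\Phi(A)),\qquad \Phi(A)=\tau(\operatorname{tr}A)I-G\circ A,$$

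where $\circ$ is the entrywise product. The MFCQ condition holds because $X(I)\succ0$. We show that (OD) holds if and only if $\omega<k$.

The Motzkin–Straus theorem [10] states that the maximum of $z^TGz$ over the unit simplex is $1-1/\omega$. For unit vectors $u$ and $v$ we have $\|u\circ v\|_1\le1$, and so

$$v^T\Phi(uu^T)v=\tau-(u\circ v)^TG(u\circ v)\ge\frac1\omega-\frac1k .$$

If $\omega<k$, the second block of every nonzero $W\in\mathcal K$ is therefore positive definite. Since the first block of an element of $\mathcal R$ is arbitrary, (3) holds.

If $\omega\ge k$, let $u_0$ be the normalized indicator vector of a clique of size $k$. Then $u_0^T\Phi(u_0u_0^T)u_0=0$, whereas $\Phi(e_1e_1^T)=\tau I\succ0$. By continuity, there is a unit vector $u$ for which $\Phi(uu^T)$ is positive semidefinite and singular. This matrix is nonzero, since its trace is $\tau q$.

Put $W=X(uu^T)$. An element of $\mathcal R$ whose first block has zero $UV$ and $VV$ parts is a multiple of $W$. Its second block therefore has zero $UV$ part as well. Hence (3) fails. □
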